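# Worst-case limits of fixed templates for separable controlled invariant sets

Claude

*Autonomous unpublished manuscript*

**Abstract.** Nilsson and Ozay search for separable controlled invariant sets of the form $\{x:\|ZHx\|_\infty\le 1\}$, where a template $Z$ with $N$ rows is fixed in advance and $H$ is optimized. We determine how much can be gained by adding rows. We measure a template by the margin that a problem with state, input and set containment constraints must have for the template to be guaranteed to contain a solution. For subsystems with $n$ states and $n\le N\le e^n$, the best template needs margin $n^{2/3}/(\log N)^{1/6}$, up to powers of $\log n$. In this worst-case sense, hyper boxes are within a polylogarithmic factor of the best template with polynomially many rows, and nearly exponentially many rows are needed to match ellipsoids. Two examples translate the lower bound into limits on coupling strength and disturbance size.

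## I. Introduction

Safety controllers for large interconnected systems are easier to design and replace when each subsystem can be treated separately. A separable controlled invariant set makes this possible: each subsystem is assigned a set in which it can remain, provided that the others remain in theirs.

To compute such sets one must parametrize them. Tahir and Jaimoukha [2] use linearly transformed hyper boxes. Nilsson and Ozay [1] pass to networks and replace the box by a symmetric polytope whose $N$ facet normals, called generators, are supplied by the user. They then search for the transformation with linear matrix inequalities (LMIs). This raises the question of how far the approach can go with the best possible generators and an exact solver.

Later control work has developed other parametrizations [3] and studied the complexity of verifying invariance [4]. The results closest to our question concern the Banach–Mazur distance. Every symmetric convex body is within distance $\sqrt n$ of an ellipsoid [5], and no shape has a worst-case distance of smaller order [6]. For the cube, Szarek [7] and Tikhomirov [8] proved worst-case lower bounds of order $\sqrt n\log n$ and, up to logarithms, $n^{5/9}$. Following Bourgain and Szarek [9], Giannopoulos [10] proved the upper bound $O(n^{5/6})$. We recall further progress on the cube in 2026 preprints, by O. Friedland among others. We have not verified those results and claim no priority for that special case. For an arbitrary fixed polytope, we know of no earlier lower bound beyond order $\sqrt n$.

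Our main contribution is the trade-off between the number of generators and the worst-case loss, up to powers of $\log n$, over the whole range from boxes to ellipsoids. We (i) identify the loss with a Banach–Mazur radius, (ii) bound it from below for every template, and (iii) construct templates that nearly attain the bound. The lower bound uses the set containment constraints allowed in [1]. It concerns the parametrization itself, so better LMIs or nonlinear controllers cannot avoid it.

Section II collects three lemmas, and Section III defines the loss. The results are stated in Section IV and illustrated in Section V. Section VI concludes, and the longer proofs are in the Appendix.

## II. Preliminaries

We write $|\cdot|$ for the Euclidean norm, $\|\cdot\|$ for the operator norm and $\|\cdot\|_{HS}$ for the Frobenius norm. Logarithms are natural unless indicated. The letters $c,C$ denote positive absolute constants that may change between lines. "With high probability" means with probability tending to one as $n\to\infty$, uniformly in the other parameters.

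A *body* is a compact, convex, origin-symmetric set with non-empty interior. The norm with unit ball $\mathcal K$ is $\|\cdot\|_{\mathcal K}$. The Banach–Mazur distance is
$$d_{BM}(\mathcal K,\mathcal L)=\min\{\beta: T\mathcal L\subset\mathcal K\subset\beta T\mathcal L\text{ for some non-singular }T\}.$$
It is symmetric, submultiplicative, and unchanged when both bodies are replaced by their polars.

The first lemma lists known facts, which we state without proof.

**Lemma 1.** Let $g$ be a standard Gaussian vector and $t>0$.

(a) [13] If $f$ is $L$-Lipschitz, then $\mathbb P(f(g)>\mathbb Ef(g)+t)\le e^{-t^2/2L^2}$. For a standard Gaussian $p\times q$ matrix with $p\ge q$, each of the events $\sigma_{\max}>\sqrt p+\sqrt q+t$ and $\sigma_{\min}<\sqrt p-\sqrt q-t$ has probability at most $e^{-t^2/2}$.

(b) [15] If $P\succeq0$, then $\mathbb P(g^TPg>2\operatorname{tr}P+3t\|P\|)\le e^{-t}$.

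(c) (Sudakov–Fernique [14]) If finite centered Gaussian families satisfy $\mathbb E(\xi_a-\xi_{a'})^2\le\mathbb E(\zeta_a-\zeta_{a'})^2$ for all $a,a'$, then $\mathbb E\max_a\xi_a\le\mathbb E\max_a\zeta_a$.

(d) (Szarek [7], [16]) For $1\le q\le r/2$, a standard Gaussian $r\times r$ matrix has at least $q$ singular values not exceeding $Cq/\sqrt r$, with probability at least $1-Ce^{-cq^2}$.

The second lemma combines the optimality condition for experimental designs [17] with the column removal argument in [18].

**Lemma 2.** Let finitely many vectors $t_p$ span $\mathbb R^n$. There is $\Sigma\succ0$ such that, with $\sigma^2=\operatorname{tr}\Sigma^{-1}$:

1. $|\Sigma^{-1}t_p|\le\sigma$ for all $p$;
2. some $2n$ of the vectors, with repetitions allowed, satisfy $\operatorname{tr}(\sum_{l=1}^{2n} t_{p_l}t_{p_l}^T)^{-1}\le2\sigma^2/n$.

Throughout, $m=n^2$ and $\Gamma=[g_1,\dots,g_m]$ is an $n\times m$ matrix with independent $\mathcal N(0,1/n)$ entries. The third lemma is the main technical step.

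**Lemma 3.** There are $c_0,c>0$ with the following property. Let $\log n\le h\le c_0n/\log n$. Let $\mathcal V$ be a fixed set of $2n\times n$ matrices with orthonormal columns, with $\log|\mathcal V|\le 6nh+n^{4/3}$. With high probability,
$$\|(\Gamma FV)^{-1}\|_{HS}^2\ge \frac{c\,n^{4/3}}{(h\log n)^{1/3}}$$
for all $V\in\mathcal V$ and all $F\in\mathbb R^{m\times 2n}$ such that $\Gamma FV$ is non-singular and the columns $f_a$ of $F$ satisfy $\|f_a\|_1\le\sqrt h$ and $|f_a|\le1$.

Lemmas 2 and 3 are proved in the Appendix.

## III. Problem formulation

Consider finitely many subsystems with states $x_i\in\mathbb R^n$ and dynamics
$$x_i(t+1)=\sum_jA_{ij}x_j(t)+B_iu_i(t)+E_id_i(t).\tag{1}$$
An *instance* also specifies polyhedra $\mathcal U_i$, $\mathcal D_i$, $\mathcal S_i$ and $\mathcal Y_i$. These are the admissible inputs, the disturbances, the safe states, and the states needed for local tasks (see [1, Sec. III]). A *solution* consists of sets with $\mathcal Y_i\subset\mathcal X_i\subset\mathcal S_i$ such that, for every $i$,
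$$\forall x_i\in\mathcal X_i\ \ \exists u_i\in\mathcal U_i\ \ \forall x_j\in\mathcal X_j\ (j\ne i)\ \ \forall d_i\in\mathcal D_i:\quad x_i(t+1)\in\mathcal X_i.\tag{2}$$

A *template* is a matrix $Z$ with $n$ columns and rank $n$. It defines the polytope $\mathcal P_Z=\{x:\|Zx\|_\infty\le1\}$. The sets considered in [1] are
$$\mathcal X_i=\{x_i:\|ZH_ix_i\|_\infty\le 1\}=H_i^{-1}\mathcal P_Z,\tag{3}$$
with $H_i$ non-singular. They are called zonotopes there, but the rows of $Z$ are facet normals. Hyper boxes correspond to $Z=I$.

A restricted family cannot be expected to solve instances that are barely feasible. We say that an instance has *margin* $\beta\ge1$ if there are bodies with $\beta\mathcal Y_i\subset\mathcal X_i\subset\mathcal S_i$ for which (2) holds with the stronger conclusion $x_i(t+1)\in\beta^{-1}\mathcal X_i$. The *loss* $L(Z)$ is the infimum of all $\beta$ such that every instance with margin $\beta$ has a solution of the form (3).

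**Problem 1.** Determine $L^*(n,N)$, the infimum of $L(Z)$ over all templates with at most $N$ rows.

The transformations $H_i$ and the controllers may depend on the instance in any way. Only $Z$ is chosen beforehand.

## IV. Main results

### A. Loss of the best fixed template

We first express the loss geometrically.

**Proposition 1.** $L(Z)=\sup_{\mathcal K}d_{BM}(\mathcal K,\mathcal P_Z)$, where $\mathcal K$ ranges over all bodies in $\mathbb R^n$.

*Proof.* Let $\beta$ be at least the supremum, and let the bodies $\mathcal X_i$ certify margin $\beta$. Choose linear images $\mathcal P_i$ of $\mathcal P_Z$ with $\beta^{-1}\mathcal X_i\subset\mathcal P_i\subset\mathcal X_i$. These form a solution, with the same controllers.

Conversely, let $\mathcal K$ be a body that is a polytope. The instance $x(t+1)=0$, $\mathcal S=\mathcal K$, $\mathcal Y=\beta^{-1}\mathcal K$ has margin $\beta$. A solution of the form (3) gives $d_{BM}(\mathcal K,\mathcal P_Z)\le\beta$. Polytopes are dense among bodies, which completes the proof. ∎

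**Theorem 1.** For $n\ge2$ and $n\le N\le e^n$,
$$\frac{c\,n^{2/3}}{(\log N)^{1/6}(\log n)^{2/3}}\ \le\ L^*(n,N)\ \le\ \frac{C\,n^{2/3}}{(\log(2N/n))^{1/6}}.\tag{4}$$
Moreover, $L(I)\le2n^{2/3}$.

*Proof.* See Appendix D. ∎

**Remark 1.** The two sides of (4) differ by a factor $O((\log n)^{5/6})$. When $N$ is polynomial in $n$, no template improves on the loss of hyper boxes by more than this order. To obtain $L(Z)\le n^{2/3}/\phi$ with $N\le e^n$, one needs $\log N\ge c\phi^6/(\log n)^4$.

**Remark 2.** The upper bound is attained by products of polytopic approximations of Euclidean balls, each of dimension about $\log(2N/n)$. Proposition 1 leaves the controllers unchanged, so linear feedback that certifies the margin remains valid.

### B. Choosing the template from the data

One might try many templates and keep the best. The next result shows that a single polytope with at most $n^2$ pairs of facets defeats even a very large library. Let
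$$\mathcal G=\{x:\|\Gamma^Tx\|_\infty\le1\}.$$

**Theorem 2.** Let $n\le N\le\exp(c_0n/\log n)$. Fix a library of at most $\exp(n^{4/3})$ templates, each with at most $N$ rows. With high probability, every $Z$ in the library satisfies
$$d_{BM}(\mathcal G,\mathcal P_Z)\ge\frac{c\,n^{2/3}}{(\log N)^{1/6}(\log n)^{2/3}}.$$

*Proof.* See Appendix C. ∎

**Remark 3.** By John's theorem [5], ellipsoids have loss at most $\sqrt n$. Theorem 1 shows that a fixed template needs $\exp(\Omega(n/\log^4n))$ rows to match this within a constant factor.

In contrast, $4n$ rows chosen *after* seeing the body give distance at most $3\sqrt n$. This is a known consequence of [5] and [11]; see also [12]. Indeed, in John's position there are at most $4n$ contact points $z_a$ and weights $w_a\ge0$ with $I\preceq\sum_a w_az_az_a^T\preceq9I$. Hence $\|Zx\|_\infty\le1$ implies $|x|^2\le\sum_aw_a\le9n$.

### C. Discussion about conservativeness

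The conservativeness discussed in [1] comes from turning the search for $H_i$ into LMIs. The loss in Theorem 1 is present before that step. It is a worst-case quantity, so additional generators can still be decisive for particular systems, as in the rotation example of [1].

The lower bound uses a containment constraint. One can instead take $x(t+1)=d(t)$ with $\mathcal D=\beta^{-1}\mathcal G$ and $\mathcal S=\mathcal G$. We do not prove the bound for all templates when there are no containment constraints and the disturbance sets are linearly transformed boxes. Section V-B treats that setting for random templates. The bound also does not cover methods that optimize the generators of a zonotope, such as [3]. Finally, the upper bound asserts that suitable $H_i$ exist, and not that the LMIs of [1] find them.

## V. Examples

### A. Tolerable coupling strength

Consider two subsystems with coupling $\kappa>0$,
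$$x_1(t+1)=\kappa x_2(t),\qquad x_2(t+1)=\kappa x_1(t),$$
whose only constraints are $\mathcal G\subset\mathcal X_1$ and $\mathcal X_2\subset\mathcal G$. For every $\kappa\le1$, the sets $\mathcal X_1=\mathcal X_2=\mathcal G$ form a solution.

Any solution satisfies $\mathcal G\subset\mathcal X_1\subset\kappa^{-1}\mathcal G$. Conversely, any body $\mathcal X_1$ with this property gives a solution with $\mathcal X_2=\kappa\mathcal X_1$. Thus ellipsoids tolerate $\kappa=n^{-1/2}$, and $4n$ adapted generators tolerate $\kappa=n^{-1/2}/3$. By Theorem 2, a fixed template with polynomially many generators tolerates, with high probability, only
$$\kappa=O\big(n^{-2/3}(\log n)^{5/6}\big).$$

### B. Randomly chosen generators

One suggestion in [1] is to use random unit vectors as generators. Consider $x(t+1)=d(t)$ with $\|d\|_\infty\le\varepsilon$, the state constraint $\|x\|_\infty\le1$, and no containment constraint. The template $Z=I$ tolerates $\varepsilon=1$.

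Now let $Z$ have the $n^2$ rows $g_j^T/|g_j|$. With high probability, $1/2\le|g_j|\le2$ for all $j$, so $d_{BM}(\mathcal P_Z,\mathcal G)\le4$. A solution of the form (3) requires $\varepsilon\le1/d_{BM}(\mathcal P_Z,\mathcal P_I)$. Theorem 2 with the library $\{I\}$ therefore gives $\varepsilon=O(n^{-2/3}(\log n)^{5/6})$ with high probability.

## VI. Conclusions

We determined, up to powers of $\log n$, the worst-case loss from searching for separable invariant sets among linear images of a fixed polytope. In this measure, polynomially many generators improve on hyper boxes by at most a polylogarithmic factor, whereas $4n$ generators adapted to the problem improve on them by nearly $n^{1/6}$. A polynomial improvement of the worst-case guarantee with descriptions of polynomial size therefore requires optimizing the shape of the sets as well as their linear transformation.

It remains open to close the logarithmic gap in (4), and to find the corresponding trade-off for box disturbances without containment constraints.

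## Appendix

### A. Proof of Lemma 2

Let $\Sigma$ minimize $\operatorname{tr}\Sigma^{-1}$ over the positive definite elements of $\operatorname{conv}\{t_pt_p^T\}$. The derivative in the direction $t_pt_p^T-\Sigma$ equals $\sigma^2-|\Sigma^{-1}t_p|^2$ and is non-negative. This proves the first claim.

Approximating the convex weights by rationals gives a list of $q_0\ge2n$ vectors with $\operatorname{tr}(\sum t_lt_l^T)^{-1}\le2\sigma^2/q_0$. Consider any list of $q>n$ vectors with $P=\sum t_lt_l^T\succ0$. Deleting $t_l$ increases $\operatorname{tr}P^{-1}$ by
$$\frac{|P^{-1}t_l|^2}{1-t_l^TP^{-1}t_l},$$
provided that the denominator is positive. The numerators sum to $\operatorname{tr}P^{-1}$. The denominators are non-negative and sum to $q-n$. Hence some deletion multiplies the trace by at most $(q-n+1)/(q-n)$.

Going from $q_0$ to $2n$ vectors costs a total factor of at most $(q_0-n+1)/(n+1)\le q_0/n$. ∎

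### B. Proof of Lemma 3

A square Gaussian matrix has many small singular values, but there are too many matrices $F$ for a union bound. The use of these singular values goes back to [7], and sparse approximation of coefficient matrices is used in [8]. We round $F$ at random, in the spirit of Maurey's method [19]. We then transfer the estimate back to $F$ by a discrete form of the integration by parts commonly applied to resolvents of random matrices.

Take $n$ large and put
$$\rho=\sqrt h,\quad k=\lceil C_1(n^2h\log n)^{1/3}\rceil,\quad\tau_0=\frac{C_0k}{n},\quad s=\Big\lceil\frac{12h}{\tau_0}\Big\rceil,\quad\delta=\frac\rho s.$$
The constant $C_0\ge1$ is determined in Step 1 by Lemma 1(d) alone. We then take $C_1$ large, and finally $c_0$ small enough that $k\le n/80$ and $\tau_0\le1$. These choices give
$$\delta\le\delta\rho\le\frac{\tau_0}{12},\qquad s\ge cn^{1/3},\qquad ns\log n\le\frac{13k^2}{C_1^3}.\tag{5}$$

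*Step 1: Uniform Gaussian estimates.* Call $\tilde F\in(\delta\mathbb Z)^{m\times2n}$ *admissible* if each column has $\ell_1$ norm at most $2\rho$ and Euclidean norm at most $2$. Each column is a sum of $2s$ terms from $\{0,\pm\delta e_j\}$, so there are at most $(2m+1)^{4ns}$ admissible matrices. By (5) and the bound on $|\mathcal V|$, the number of pairs $(\tilde F,V)$ is at most $\exp(200k^2/C_1^2)$.

Write
$$M=\Gamma\tilde FV,\qquad R_\tau=(MM^T+\tau^2I)^{-1}.$$
We claim that the following statements hold simultaneously with high probability.

**(G1)** $\|\sum_{j\in J}g_jg_j^T\|\le9$ whenever $|J|\le s$. In particular, $|g_j|\le3$.

**(G2)** For every pair, $M$ has at least $20k$ singular values not exceeding $\tau_0$.

**(G3)** For every pair, every $\tau=2^i\tau_0$ with integer $0\le i\le\log_2n$, and every $J$ with $|J|=k$,
$$\sum_{j\in J}g_j^TR_\tau g_j\le\frac kn\Big(2\operatorname{tr}R_\tau+\frac{5k}{\tau^2}\Big).$$

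By Lemma 1(a) and (5), (G1) fails with probability at most $m^se^{-n/2}\le e^{-n/4}$.

For (G2), fix a pair. After an orthogonal change of its domain, $M$ has independent columns $\mathcal N(0,I/n)$ multiplied by the singular values of $\tilde FV$. Since $\|\tilde FV\|_{HS}^2\le8n$, we can select $r=\lceil n/2\rceil$ columns whose multipliers are at most $4$. Choose an $r$-dimensional subspace orthogonal to the other columns and depending only on them.

On this subspace, $|M^Tw|\le4|\Gamma_0w|/\sqrt n$, where $\Gamma_0$ is a standard Gaussian $r\times r$ matrix. Lemma 1(d) with $q=20k$ gives the assertion for an absolute $C_0$, with failure probability at most $Ce^{-ck^2}$.

For (G3), fix a pair, $\tau$ and $J$. Let $\Pi$ be the orthogonal projection onto $\{z:(\tilde FVz)_j=0\ \forall j\in J\}$, and let $R_J=(M\Pi M^T+\tau^2I)^{-1}$. This matrix is independent of $(g_j)_{j\in J}$. The difference $R_J-R_\tau$ is positive semidefinite, with rank at most $k$ and norm at most $\tau^{-2}$. Lemma 1(b) gives
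$$\sum_{j\in J}g_j^TR_Jg_j\le\frac1n\Big(2k\operatorname{tr}R_J+\frac{3k^2}{\tau^2}\Big)$$
with failure probability at most $e^{-k^2}$, and this implies the assertion.

For large $C_1$, a union bound over the pairs, the values of $\tau$ and the at most $m^k$ sets $J$ proves the claim.

*Step 2: Rounding.* Fix $\Gamma$ satisfying (G1)–(G3), and let $F,V$ be as in the lemma. Put
$$Y=(\Gamma FV)^{-1},\qquad b=\|Y\|_{HS}.$$
Round each entry of $F$ independently to one of its two neighbors in $\delta\mathbb Z$, preserving its mean, and write $\tilde F=F+\Delta$. From now on, probabilities and expectations refer to this rounding. The variances $\pi_{ja}=\mathbb E\Delta_{ja}^2$ satisfy
$$\pi_{ja}\le\min\{\delta^2,\ \delta|F_{ja}|\}.$$
For each $a$, the vector $(\pi_{ja}/\delta^2)_j$ lies in $[0,1]^m$ and has sum at most $s$. It is therefore a convex combination of indicators of sets of size at most $s$. By (G1),
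$$\sum_j\pi_{ja}g_jg_j^T\preceq9\delta^2I.\tag{6}$$

The quantity $\|\tilde f_a\|_1/\delta$ is a sum of independent Bernoulli variables, some possibly constant, with total mean at most $s$. By Chernoff's bound it exceeds $2s$ with probability at most $e^{-s/3}$. When it does not, $|\tilde f_a-f_a|^2\le3\delta\rho\le1$. Hence $\tilde F$ is admissible with probability at least $1-2ne^{-s/3}\ge1/2$.

Set $\Lambda=5k/\tau_0^2$. By (G2), $\mathbb E\operatorname{tr}R_{\tau_0}\ge\Lambda$. Let $\tau=2^i\tau_0$, where $i$ is the largest integer for which $\mathbb E\operatorname{tr}R_\tau\ge\Lambda$. Since $\operatorname{tr}R_\tau\le n/\tau^2$, we have $0\le i\le\log_2n$. Since $R_\tau\preceq4R_{2\tau}$, we also have $\mathbb E\operatorname{tr}R_\tau\le4\Lambda$.

Changing one column of $\tilde F$ changes $M$ by a matrix of rank at most one. By interlacing, it changes $\operatorname{tr}R_\tau$ by at most $\tau^{-2}$. The bounded differences inequality [14] then bounds the probability of a deviation larger than $k/\tau^2$ by $2e^{-k^2/n}$. As $k/\tau^2\le\Lambda/5$, the event
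$$\mathcal E=\{\tilde F\text{ is admissible and }\tfrac45\Lambda\le\operatorname{tr}R_\tau\le5\Lambda\}$$
has probability at least $1-n^{-10}$.

Put $\lambda=11\Lambda/n$, so that $\lambda\tau_0\le55$. On $\mathcal E$, (G3) gives
$$\sum_{j\in J}g_j^TR_\tau g_j\le k\lambda\qquad\text{whenever }|J|\le k.\tag{7}$$

*Step 3: Regularization.* Let $v_a^T$ be the rows of $V$ and put $y_a=Y^Tv_a$, so that $\sum_a|y_a|^2=b^2$. Define the weights
$$\nu_j=\frac1{\rho b^2}\sum_a|y_a|^2|F_{ja}|.$$
They do not depend on the rounding, and $\sum_j\nu_j\le1$. Let
$$R=\Big(MM^T+\tau^2I+\frac k\lambda\sum_j\nu_jg_jg_j^T\Big)^{-1},\qquad\lambda_j=g_j^TRg_j,\qquad\Theta^2=\sum_j\nu_j\lambda_j^2.$$
We show that, on $\mathcal E$,
$$\tfrac25\Lambda\le\operatorname{tr}R\le5\Lambda,\qquad\Theta^2\le2\lambda^2.\tag{8}$$

The upper bound on the trace follows from $R\preceq R_\tau$. For the lower bound, let $D_0$ be the part of $\frac k\lambda\sum_j\nu_jg_jg_j^T$ with $\nu_j\le1/k$. By (7) and convexity, $\operatorname{tr}(R_\tau D_0)\le k$. Adding $D_0$ to $R_\tau^{-1}$ therefore lowers the trace of the inverse by at most $\operatorname{tr}(R_\tau D_0R_\tau)\le k/\tau^2$. The remaining part has rank less than $k$, so it lowers the trace by at most a further $k/\tau^2$. The total decrease is at most $2\Lambda/5$.

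The definition of $R$ gives $\frac k\lambda\nu_j\lambda_j\le1$. By (7), the $k$ largest $\lambda_j$ thus contribute at most $(\lambda/k)k\lambda=\lambda^2$ to $\Theta^2$. All other $\lambda_j$ are at most $\lambda$, again by (7), so they contribute at most $\lambda^2$. This proves (8).

*Step 4: Changing one entry.* Put $t_a=Mv_a$. Suppose that entry $(j,a)$ of $\tilde F$ changes by $\eta=\pm\delta$, and denote the new $R$ by $R'$. Abbreviating $g=g_j$ and $t=t_a$, we have
$$R'^{-1}-R^{-1}=\Xi:=\eta(gt^T+tg^T)+\delta^2|v_a|^2gg^T.$$
The matrix $M$ changes by at most $3\delta\le\tau/4$ in norm, so $R'\preceq(5/4)^2R\preceq2R$. Moreover,
$$t^TRt\le|v_a|^2\le1,\qquad\delta|t^TRg|\le\tfrac14,\qquad\delta^2\lambda_j\le\tfrac1{16}.$$
The identity $R'=R-R'\Xi R$ now yields
$$|t^TR'g|\le|t^TRg|+2\delta\lambda_j+\tfrac5{16}|t^TR'g|,$$
and hence $|t^TR'g|\le2|t^TRg|+4\delta\lambda_j$. Inserting this into $R'-R=-R\Xi R'$ gives
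$$\frac{|y_a^T(R'-R)g_j|}{\delta}\le2|y_a^TRg_j||t_a^TRg_j|+2\lambda_j|y_a^TRt_a|+6\delta\lambda_j|y_a^TRg_j|.\tag{9}$$

*Step 5: Integration by parts.* Since $I=MY-\Gamma\Delta VY$,
$$\operatorname{tr}R=\operatorname{tr}(RMY)-\sum_{j,a}\Delta_{ja}\,y_a^TRg_j.\tag{10}$$
We have $\sum_a|Rt_a|^2=\|RM\|_{HS}^2\le\operatorname{tr}R$. In particular, $|\operatorname{tr}(RMY)|\le b\sqrt{\operatorname{tr}R}$.

If a centered variable $\xi$ takes two values with $\xi_+-\xi_-=\delta$, then for every function $f$,
$$\mathbb E[\xi f(\xi)]=\mathbb E\xi^2\cdot\frac{f(\xi_+)-f(\xi_-)}{\delta}.$$
Apply this to each $\Delta_{ja}$, conditionally on the other entries. Since (9) holds at either value of that entry, (10) gives
$$\mathbb E\operatorname{tr}R\le\mathbb E\big[b\sqrt{\operatorname{tr}R}+2S_1+2S_2+6S_3\big],\tag{11}$$
where $S_1,S_2,S_3$ are the sums below. Let $q_a^2=\rho^{-1}\sum_j|F_{ja}|\lambda_j^2$, so that $\sum_a|y_a|^2q_a^2=b^2\Theta^2$. By Cauchy–Schwarz and (6),
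$$\begin{aligned}
S_1&=\sum_{j,a}\pi_{ja}|y_a^TRg_j||t_a^TRg_j|\le9\delta^2\sum_a|Ry_a||Rt_a|\le b\sqrt{\operatorname{tr}R},\\
S_2&=\sum_{j,a}\pi_{ja}\lambda_j|y_a^TRt_a|\le\delta\rho\sum_aq_a|y_a||Rt_a|\le b\,\tau_0\Theta\sqrt{\operatorname{tr}R},\\
S_3&=\delta\sum_{j,a}\pi_{ja}\lambda_j|y_a^TRg_j|\le\frac{3\delta^2}{\tau^2}\sqrt{\delta\rho}\sum_aq_a|y_a|\le b\,\Theta\sqrt{n\tau_0}.
\end{aligned}$$

On $\mathcal E$, the bracket in (11) is at most $Cb\sqrt\Lambda$, by (8), $\lambda\tau_0\le55$ and $n\lambda=11\Lambda$. Off $\mathcal E$, the bounds $\operatorname{tr}R\le n^3$ and $\Theta\le9n^2$ show that it is at most $Cbn^4$. This contributes at most $Cbn^{-6}$ to the expectation.

By (8), the left side of (11) is at least $\Lambda/5$. Since $\Lambda\ge1$, we conclude that $b^2\ge c\Lambda\ge cn^2/k$. ∎

### C. Proof of Theorem 2

Put $h=\log N$, and repeat rows so that each template has exactly $N$. For a template $Z$, let $z_1,\dots,z_{2N}$ be its rows and their negatives, written as columns.

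*Step 1: Events of high probability.* Define a norm on $n\times n$ matrices, and its empirical version, by
$$\|S\|_*=\mathbb E\max_a\langle Sz_a,g\rangle,\qquad\Psi(S)=\frac{\sqrt n}{m}\sum_j\max_a\langle Sz_a,g_j\rangle,$$
where $g$ is standard Gaussian. Since $\max_a|Sz_a|\le\sqrt{\pi/2}\,\|S\|_*$, Lemma 1(a) gives
$$\mathbb P(\Psi(S)>4\|S\|_*)\le e^{-9m/\pi}.$$
The unit sphere of $\|\cdot\|_*$ has a $1/2$-net of size at most $5^m$, and $\Psi$ is a seminorm. Therefore $\Psi\le8\|\cdot\|_*$ except with probability $e^{-m}$. By a union bound over the library, and by Lemma 1(a), with high probability
$$\Psi(S)\le8\|S\|_*\ \text{ for all }S\text{ and }Z,\qquad\Gamma\Gamma^T\succeq\frac m{4n}I.\tag{12}$$

Next let $\mathcal W=\{2^{i+1}/\sqrt h:\ i=0,\dots,\lceil\log_2\sqrt h\rceil\}$. For large $n$, each template gives at most $N^3$ vectors $(z_a-z_{a'})/w$ with $w\in\mathcal W$. For every rank $n$ matrix with $2n$ such rows from one template, fix an orthonormal basis $V$ of its column space. These bases form a set $\mathcal V$ with $\log|\mathcal V|\le6nh+n^{4/3}$. We assume from now on that (12) and the conclusion of Lemma 3 hold.

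*Step 2: Extracting a square matrix.* Let $\beta=d_{BM}(\mathcal G,\mathcal P_Z)$. By polarity there is a non-singular $T$ with
$$\operatorname{conv}\{Tz_a\}\subset\operatorname{conv}\{\pm g_j\}\subset\beta\operatorname{conv}\{Tz_a\}.\tag{13}$$
Write $Tz_a=\Gamma\alpha_a$ with $\|\alpha_a\|_1\le1$. For each pair $p=(a,a')$, let $w_p$ be the least element of $\mathcal W$ with $w_p\ge|\alpha_a-\alpha_{a'}|$, and put
$$f_p=\frac{\alpha_a-\alpha_{a'}}{w_p},\qquad t_p=\Gamma f_p=\frac{T(z_a-z_{a'})}{w_p}.$$
Then $|f_p|\le1$, $\|f_p\|_1\le\sqrt h$, and the vectors $t_p$ span $\mathbb R^n$. Take $\Sigma$ and $\sigma$ from Lemma 2. Its first claim gives
$$|\Sigma^{-1}T(z_a-z_{a'})|^2\le\sigma^2w_p^2\le4\sigma^2\big(|\alpha_a-\alpha_{a'}|^2+1/h\big).$$
Apply Lemma 1(c) to $\xi_a=\langle\Sigma^{-1}Tz_a,g\rangle$ and $\zeta_a=2\sigma(\langle\alpha_a,g'\rangle+g_a''/\sqrt h)$, where $g'$ and $g''$ are independent standard Gaussian vectors. This yields
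$$\|\Sigma^{-1}T\|_*\le2\sigma\Big(\sqrt{2\log(2m)}+\sqrt{2\log(2N)/h}\Big)\le C\sigma\sqrt{\log n}.$$
By (12) and the second inclusion in (13),
$$\frac{\sigma^2}{4n}\le\frac1m\sum_jg_j^T\Sigma^{-1}g_j\le\frac{\beta\,\Psi(\Sigma^{-1}T)}{\sqrt n}\le C\beta\sigma\sqrt{\frac{\log n}{n}}.$$
Thus $\sigma^2\le C\beta^2n\log n$.

Select $2n$ pairs by the second claim of Lemma 2, and let $F$ have the corresponding columns $f_p$. The row space of $\Gamma F$ is the column space of some $V\in\mathcal V$, so $\Gamma FVV^T=\Gamma F$. Consequently,
$$\|(\Gamma FV)^{-1}\|_{HS}^2=\operatorname{tr}(\Gamma FF^T\Gamma^T)^{-1}\le\frac{2\sigma^2}{n}\le C\beta^2\log n.$$
Lemma 3 now gives $\beta^2\ge cn^{4/3}h^{-1/3}(\log n)^{-4/3}$. ∎

### D. Proof of Theorem 1

*Lower bound.* Bounded values of $n$ are covered by decreasing $c$. If $\log N\le c_0n/\log n$, combine Theorem 2 with Proposition 1. For larger $N$, use Gluskin's theorem [6] that there are two bodies in $\mathbb R^n$ at distance at least $cn$. One of them is at distance at least $\sqrt{cn}$ from $\mathcal P_Z$, which suffices in this range.

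*Upper bound.* We use a determinant exchange argument of the kind found in optimal design [17], [20], followed by a polar decomposition. Let $1\le h\le n$ be an integer. Split the coordinates into $p=\lceil n/h\rceil$ blocks of size at most $h$, and let $\mathcal B$ be the convex hull of the Euclidean unit balls of the blocks. It contains the Euclidean ball of radius $p^{-1/2}$. Put $\gamma=(1-1/h)^{-(h-1)}\le e$, with $\gamma=1$ when $h=1$. We claim that every body $\mathcal K$ satisfies
$$d_{BM}(\mathcal K,\mathcal B)\le(\gamma^{1/4}+\gamma^{1/2})\sqrt{ph}\,(n/h)^{1/6}.\tag{14}$$

Set $W=h(n/h)^{1/3}$. Maximize $\det(TT^T+D)$ over the compact set
$$T\mathcal B\subset\sqrt h\,\mathcal K,\qquad D\in W\operatorname{conv}\{xx^T:x\in\mathcal K\}.$$
After a linear transformation of $\mathcal K$, we may assume that $TT^T+D=I$ at a maximizer. Let $\ell=\max_{x\in\mathcal K}|x|^2$. First-order optimality in $D$ gives $W\ell\le\operatorname{tr}D$.

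Let $\theta$ be a unit vector supported in one block, and let $\Pi$ project orthogonally onto the complement of $\theta$ within that block. Take $x\in\mathcal K$ with $|x|^2=\ell$. Modify $T$ by sending $\theta$ to $x$ and multiplying its action on the range of $\Pi$ by $\sqrt{1-1/h}$. The result is feasible, because
$$|\langle\theta,z\rangle|+\sqrt{h-1}\,|\Pi z|\le\sqrt h\,|z|.$$
The new value of $TT^T+D$ is $P-h^{-1}T\Pi T^T$, where $P=I-T\theta\theta^TT^T+xx^T$. Here $T\Pi T^T\preceq P$, and $T\Pi T^T$ has rank at most $h-1$. Maximality therefore gives
$$1\ge\gamma^{-1}\det P\ge\gamma^{-1}(1-|T\theta|^2)(1+\ell).$$
Thus $1-|T\theta|^2\le\gamma/\ell$. Summing over the standard basis gives $\operatorname{tr}D\le\gamma n/\ell$, and hence
$$\ell\le\sqrt{\gamma n/W}=\sqrt\gamma\,(n/h)^{1/3}.\tag{15}$$

Write $T=SQ$ with $S\succeq0$ and $Q$ orthogonal. Then $D=I-S^2$. For $\theta$ as above,
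$$Q\theta=T\theta+Dv,\qquad v=(I+S)^{-1}Q\theta,$$
and
$$v^TDv\le\theta^TQ^TDQ\theta=1-|T\theta|^2\le\gamma/\ell.$$
Write $D=\sum_j\omega_jx_jx_j^T$ with $x_j\in\mathcal K$, $\omega_j\ge0$ and $\sum_j\omega_j=W$. Then
$$\|Dv\|_{\mathcal K}\le\sum_j\omega_j|\langle x_j,v\rangle|\le\sqrt{W\,v^TDv}\le\sqrt{\gamma W/\ell}.$$
It follows that $Q\mathcal B\subset(\sqrt h+\sqrt{\gamma W/\ell})\,\mathcal K$. Also $\mathcal K\subset\sqrt{p\ell}\,Q\mathcal B$. Hence
$$d_{BM}(\mathcal K,\mathcal B)\le\sqrt{ph\ell}+\sqrt{\gamma pW},$$
and (15) proves (14).

For $h=1$, $\mathcal B$ is the polar of the cube, so Proposition 1 gives $L(I)\le2n^{2/3}$. This proves the upper bound in (4) when $N<5n$.

Otherwise take $h=\lfloor\log_5(N/n)\rfloor$. Let the rows of $Z$ consist of a $1/2$-net of the unit sphere of each block. At most $p5^h\le N$ rows are needed, and their symmetric convex hull lies between $\frac78\mathcal B$ and $\mathcal B$. Since $ph\le2n$, (14) and Proposition 1 give $L(Z)\le5n^{2/3}h^{-1/6}$. Finally, $h\ge c\log(2N/n)$. ∎
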